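# A Universal Distributed Regulator for Unknown Fading-Memory Power Systems with Almost Periodic Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frequency control when neither the dynamics of the grid nor the spectrum of its loads is known. We construct one deterministic controller that drives the regulation error to zero for every network with Hölder, polynomially fading memory, provided that some Hölder almost periodic input would do so. The network may be nonlinear and non-minimum phase, with unknown dead times. The buses share a clock and one noise-free number per time step. If the state is measured, there is no dead time and solutions cannot escape in finite time, it suffices that some feedback in a countable library makes the network contracting and regulable. No convergence rate is claimed. We also prove that no controller this universal tolerates every vanishing perturbation of the error.

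## I. Introduction

Renewable generation makes net loads fluctuate persistently. At the same time, the devices that answer these fluctuations are becoming more diverse and harder to model. An internal model controller can cancel a persistent fluctuation exactly, but its design relies on knowledge of the plant, of the disturbance, or of both. This paper asks how much of that knowledge is needed.

**Literature review.** Internal models for grids with time-varying loads are developed in [1]–[3]. Kim, Zhu and Lian [1] treat a linear network with known parameters. They allow unknown load frequencies if their number and an upper bound are given and the turbine dynamics are omitted.

In general regulation theory, the regulator equations express that some feedforward input zeroes the error [4]. Finding this input by feedback has required further information. Adaptive internal models handle structured minimum-phase plants [5], or an unknown number of frequencies for a known linear plant [6]. Smooth finite-dimensional regulators cannot in general remain exact under unstructured perturbations [7]. Infinitely many oscillators restore exactness locally for minimum-phase plants and a known period [8]. The data-driven design of [9] treats selected frequencies and needs a dictionary of nonlinearities. Funnel control needs no exosystem model, but relies on a known relative degree and stable internal dynamics [10].

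Closest in spirit is Mårtensson's theorem that linear plants can be stabilized by a blind search [11]. Miller and Davison obtained tracking for unknown linear plants and known exosystems [12]. Global extremum seeking treats unknown nonlinear plants, but searches for a constant input [13].

**Contribution statement.** We prove a counterpart of Mårtensson's theorem for nonlinear regulation with unknown frequencies. Two cases are considered.

1. *Fading-memory networks.* If the memory is Hölder and fades polynomially, the existence of a Hölder almost periodic regulating input is all the prior information needed (Theorem 4.1). There is no nominal model, no condition on zeros or relative degree, and no bound on the number of frequencies. The regulating input need not be unique.
2. *Possibly unstable networks.* With measured states, no dead time and no finite escape, a contracting feedback from a countable library can be searched for as well (Theorem 5.1). This covers the full generator model of [1] with lossy AC flows and all parameters unknown.

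A plain search cannot achieve this. It cannot stop, because any frequency error eventually becomes a large phase error. It cannot continue either, because each experiment disturbs the grid. We use nested searches, each of which confines the later ones and repairs the phase when they fail. The organization is borrowed from finite-injury priority arguments [14]. We also use the ideas of fading memory [15], convergent systems [16] and falsification by data [17].

These are existence theorems. Transients may be long and large, and measurements are noise-free. The Appendix shows that some restriction on noise is unavoidable. Unlike [1], we use communication between buses.

**Notations.** The maximum norm of a vector is $|\cdot|$, and $\|u\|_{[s,t]}$ is the essential supremum of $|u|$ on $[s,t]$. For a bounded sequence $b$, let $|b|_*=\sup_{l\ge1}|b_l|/l$. The torus $\mathbb T=(\mathbb R/\mathbb Z)^{\mathbb N}$ is compact under the translation-invariant metric
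$$d(\phi,\phi')=\min\{|b|_*:\ \phi'=\phi+b,\ b\in[-\tfrac12,\tfrac12]^{\mathbb N}\}.$$
A $\delta$-net of a set is a finite subset that comes within $\delta$ of each of its points. *Slot* $k$ is the interval $(k-1,k]$.

## II. System Model

### A. Power network model

The network has $N$ buses, state $x$, and normalized input $u(t)\in\mathcal U=[-1,1]^N$, taken to be zero for $t<0$. It obeys
$$\dot x(t)=f\big(x(t),u_1(t-\tau_1),\dots,u_N(t-\tau_N),\chi(t)\big),\qquad e_i=h_i(x,\chi).\tag{1}$$
The error $e_i$ contains the frequency deviation $w_i$ of bus $i$. It may also contain tie-line deviations or violations of operating limits. The maps $f,h_i$, the dimension of $x$ and the dead times $\tau_i$ are unknown. Section VII specializes (1) to swing and turbine dynamics.

### B. Load model

The net loads are generated by
$$\chi(t)=\chi(0)+\rho t\in\mathbb T,\qquad P_{L_i}=\Psi_i(\chi),\tag{2}$$
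where $\rho$ is a bounded nonnegative sequence. None of $\rho,\chi(0),\Psi_i$ is known.

A signal is *Hölder almost periodic* if it equals $U(\nu t)$ for a Hölder continuous map $U$ on $\mathbb T$ and a bounded nonnegative sequence $\nu$. The finite sums of sinusoids in [1] are examples, and so are Hölder functions of such sums. Another example is $\sum_l c_l\cos(2\pi\nu_lt+\phi_l)$ with $\sum_l l^a|c_l|<\infty$ for some $a>0$.

### C. Outputs and inputs

Bus $i$ measures $e_i$ and sets $u_i$. The buses know $N$ and their own indices, and they share a clock. By max-consensus over a connected graph, they all obtain the *score*
$$y(k)=\max_i\|e_i\|_{[k-1,k]},\qquad k=1,2,\dots\tag{3}$$
We write $y_W(k)=\max_{k-W<j\le k}y(j)$. The time needed for consensus can be included in the dead times in Case 1 and is neglected in Case 2.

## III. Problem statement

We seek a controller, independent of (1) and (2), that achieves $y(k)\to0$.

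### A. Case 1: Fading-memory networks

Here primary control already makes the network forget its past.

**Assumption 3.1.** There are $C>0$, $a\in(0,1]$ and a function $Y(\chi,u)\in[0,C]$, defined for $\chi\in\mathbb T$ and measurable histories $u:(-\infty,0]\to\mathcal U$, such that
$$|Y(\chi,u)-Y(\chi',u')|\le C\big(d(\chi,\chi')+\|u-u'\|_{[-T,0]}+1/T\big)^a\quad\text{for all }T\ge1,\tag{4}$$
and, for every input,
$$|y(k)-Y(\chi(k),u(k+\cdot))|\le Ck^{-a}\quad\text{for all }k\ge1.\tag{5}$$

**Assumption 3.2.** Some Hölder almost periodic input with values in $\mathcal U$ gives $y(k)\to0$.

The controller knows none of the objects in these assumptions. Assumption 3.2 is the input–output form of solvability of the regulator equations. Assumption 3.1 does not require a finite-dimensional state. It follows from a standard stability property.

Let $\tau=\max_i\tau_i$. Call (1) *contracting* on a closed forward invariant set if the $h_i$ are Hölder on bounded sets and there are $c,\lambda,a_0>0$ such that
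$$\begin{aligned}|x(t)|&\le c\big(e^{-\lambda(t-s)}|x(s)|+1\big),\\ |x(t)-x'(t)|&\le c\big(e^{-\lambda(t-s)}|x(s)-x'(s)|+\|u-u'\|_{[s-\tau,t]}+d(\chi(s),\chi'(s))^{a_0}\big).\end{aligned}\tag{6}$$
This is required for all $t\ge s$, all solutions in the set, all inputs in $\mathcal U$ and all initial phases in (2).

**Lemma 3.1.** A contracting network satisfies Assumption 3.1. The same $Y,C,a$ serve for all $\chi(0)$ and all initial states in a given bounded part of the invariant set.

### B. Case 2: Possibly unstable networks

Now $\tau=0$ and $u$ is unrestricted. Each bus measures its part of $x$, and the buses also share the largest state magnitude. We fix a countable library of continuous local feedback laws $K_1,K_2,\dots$, for example all block-diagonal rational matrices.

**Assumption 3.3.** For all $j,R\in\mathbb N$ and all $v(\cdot)$ with values in $\mathcal U$, solutions under $u=K_j(x)+Rv$ are unique and exist for all forward time. For some unknown pair $(j,R)$, this system with input $v$ is contracting on the whole state space and satisfies Assumption 3.2.

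## IV. Controller synthesis for fading-memory networks

### A. Local internal models

Every bus runs a copy of the oscillator bank
$$\dot\psi=\nu,\qquad\psi(0)=0\in\mathbb T,\qquad u=U(\psi),\tag{7}$$
and applies its own component of $u$. The *setting* $(\nu,U)$ consists of a frequency vector and a waveform, and is constant on each slot. It is a deterministic function of past scores, so all copies agree.

The distance between two settings is
$$D\big((\nu,U),(\nu',U')\big)=\max\{|\nu-\nu'|_*,\ \sup|U-U'|\}.$$
For $L\in\mathbb N$, define
$$\mathcal W_L=\{U:\mathbb T\to\mathcal U:\ |U(\phi)-U(\phi')|\le L\,d(\phi,\phi')^{1/L}\},\qquad\mathcal P_L=[0,L]^{\mathbb N}\times\mathcal W_L.$$
These sets increase with $L$ and are compact by the Arzelà–Ascoli theorem. Each $\mathcal W_L$ is invariant under phase shifts.

### B. Controller design

Fix $L$. The setting is chosen by nested procedures called *guards*. The *type* of a guard consists of:

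- a center $p=(\nu,U)$ from a fixed countable dense subset of $\mathcal P_L$;
- a rational radius $r>0$ and an integer window $W\ge1$;
- a rational alarm level $\varepsilon$ and a rational lock level $\mu$, with $0<\mu\le\varepsilon$;
- a tour $b:[0,T]\to\mathbb R^{\mathbb N}$ of integer duration $T\ge2W$, with $b(0)=0$ and $|\dot b|_*\le r$. It is linear on slots and has finitely supported rational values at integer times.

There are countably many types, and we fix a list of them. A guard has three operations.

*Relock.* Starting at time $t_0$, the guard applies the setting $(\nu+\dot b(t-t_0),U)$. The relock succeeds and stops at the first integer $k\in[t_0+2W,t_0+T]$ with $y_W(k)\le\mu$. If there is none, it fails.

*Sweep.* The guard works in rounds. For round $n$, fix

- a $2^{-n}$-net $\mathcal N_n$ of $\{U'\in\mathcal W_L:\sup|U'-U|\le r\}$;
- a $(2^{-n}/S_n)$-net $\mathcal F_n$ of $\{\nu'\in[0,L]^{\mathbb N}:|\nu'-\nu|_*\le r\}$, where $S_n=2^{n+1}\#\mathcal N_n$.

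A sweep with $\nu'\in\mathcal F_n$ holds $(\nu',U')$ for $2^{n+1}$ slots, for each $U'\in\mathcal N_n$ in turn. It stops with a *hit* if $y_{2^n}(k)\le1/n$ at the end of a hold. It lasts at most $S_n$ slots.

*Launch.* After a hit with setting $q$ in round $n$, the guard may hand the oscillators to a child guard. A type, written with primes, is *eligible* if
$$D(q,p')\le r'\le r/3,\qquad 1/n\le\varepsilon'\le\varepsilon/2,\qquad W'\le n.\tag{8}$$

**Algorithm 1 (guard).** For $n=W,W+1,\dots$:

1. For each $\nu'\in\mathcal F_n$ in turn, until a hit occurs, relock and then sweep with $\nu'$. If a relock fails, quit.
2. If there was no hit, quit.
3. Among the first $n$ types on the list, find the first eligible one that this guard has not launched before. If there is one, launch it and wait until it ends.

A guard *listens* during its own sweeps and while it waits. Alarms are processed first at the end of each slot $k$. If $y(k)$ exceeds the alarm level of some listening guards, the oldest of them raises an *alarm*. It removes all its descendants, ends its wait or its sweep (without a hit), and continues Algorithm 1.

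The *root of class $L$* is a guard with $r=\varepsilon=\infty$ and $W=L$ that skips all relocks. It needs no center.

**The regulator** runs the root of class $1$. Whenever the root of class $L$ quits, it starts the root of class $L+1$.

Every sweep and relock takes at least one slot, so the regulator is causal and well defined. By (8), a child satisfies $D(p,p')+2r'\le2r$. Induction on depth then gives
$$\text{a guard and its descendants use only settings within }2r\text{ of its center.}\tag{9}$$

### C. Frequency stability guarantee

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, the regulator gives $y(k)\to0$. Moreover, its setting converges to a limit $(\nu^\circ,U^\circ)$, and for some phase $\gamma$ the open-loop input $U^\circ(\gamma+\nu^\circ t)$ regulates the network.

Thus the controller acquires an exact internal model from error magnitudes alone.

**Remark 4.1.** Actuator limits may rule out exact regulation. Suppose that Assumption 3.1 holds and that some Bohr almost periodic input in $\mathcal U$ gives $\limsup y<\bar y$, for a given tolerance $\bar y$. By (4) and (5), so does a nearby trigonometric polynomial clipped to $\mathcal U$. The score $\max\{y-\bar y,0\}$ therefore satisfies both assumptions. Fed with this score, the regulator achieves $\limsup y\le\bar y$.

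## V. Controller synthesis for possibly unstable networks

### A. Controller design

An *$M$-model* is a triple $(Y,\rho,\chi(0))$ such that $\rho\in[0,M]^{\mathbb N}$, $0\le Y\le M$, and (4) holds with $C=M$ and $a=1/M$. It *fits* a record of inputs and scores if (5) holds along that record with the same constants.

**Algorithm 2 (supervisor).** Go through a fixed list of all triples $(j,R,M)\in\mathbb N^3$. For a triple reached at time $t_0$:

1. Apply $u=K_j(x)$ for $\lceil M(1+|x(t_0)|)\rceil$ slots, and then reset the clock.
2. Apply $u=K_j(x)+Rv$, where $v$ is generated by (7) under a fresh root of class $M$.
3. Move to the next triple at the end of a slot if the root has quit, if $|x|$ has exceeded $M$ since the reset, or if no $M$-model fits the record of $(v,y)$ since the reset.

### B. Frequency stability guarantee

**Theorem 5.1.** Under Assumption 3.3, for every initial state, Algorithm 2 changes its triple finitely often, $x$ and $u$ are bounded, and $y(k)\to0$.

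## VI. Analysis

### A. Proof of Lemma 3.1

Fix a state in the invariant set. Given $\chi$ and a history $u$, start (1) from this state at time $-S$, with exosystem trajectory $\chi+\rho t$. By (6), these solutions are uniformly bounded and converge uniformly on $[-1,0]$ as $S\to\infty$. Let $Y(\chi,u)$ be the limit of their scores on $[-1,0]$.

For $T\ge\tau+1$, compare two such solutions by (6) with $s=\tau-T$. This gives (4), because the $h_i$ are Hölder and $e^{-\lambda T}\le1/(\lambda T)$. Smaller $T$ are covered by enlarging $C$. Comparing the actual solution on $[0,k]$ with those that define $Y(\chi(k),u(k+\cdot))$ gives (5). ∎

### B. Proof of Theorem 4.1

Claims A–D use (5) only along the actual run. This will matter for Theorem 5.1.

Fix any setting $s^\circ=(\nu^\circ,U^\circ)\in\mathcal P_L$. For $\beta\in\mathbb T$, define
$$u_\beta(t)=U^\circ(\beta+\nu^\circ t),\qquad J(\beta)=\sup_{k\in\mathbb Z}Y\big(\chi(k),u_\beta(k+\cdot)\big),\qquad Z=J^{-1}(0).$$
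Thus $J(\beta)$ is the steady-state peak error of $s^\circ$ at phase $\beta$. Along the run, put $\beta(t)=\psi(t)-\nu^\circ t$.

The first claim says that recent scores measure $J$ whenever the setting stays near $s^\circ$, whichever guard is in control.

**Claim A:** The function $J$ is continuous. For every $\delta>0$ and every sufficiently large $W$, there is $r_0>0$ with the following property. If $k\ge2W$ and the setting is within $r_0$ of $s^\circ$ on $(k-2W,k]$, then
$$|y_W(k)-J(\beta(k))|\le\delta.\tag{10}$$

*Proof.* By (4), $\Lambda(\beta,\chi)=Y(\chi,u_\beta)$ is uniformly continuous on $\mathbb T^2$. Since $J(\beta)=\sup_k\Lambda(\beta+k\nu^\circ,\chi(k))$, the function $J$ is continuous.

Let $H\subset\mathbb T^2$ be the closure of the integer multiples of $(\nu^\circ,\rho)$. By compactness, a long enough block of consecutive multiples is an arbitrarily fine net of $H$. Translation by a multiple is an isometry of $H$, so every block of that length is an equally fine net. Hence, for large $W$ and all $\beta$ and $k$,
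$$0\le J(\beta)-\max_{k-W<j\le k}\Lambda(\beta+j\nu^\circ,\chi(j))\le\delta/2.\tag{11}$$

Take $W$ also so large that $C(2/W)^a+CW^{-a}\le\delta/2$. Choose $r_0$ with $r_0+L(2Wr_0)^{1/L}\le1/W$. On $(k-2W,k]$ we have $d(\beta(t),\beta(k))\le2Wr_0$, and so $|u-u_{\beta(k)}|\le1/W$. By (4) with $T=W$ and (5),
$$|y(j)-\Lambda(\beta(k)+j\nu^\circ,\chi(j))|\le\delta/2\qquad(k-W<j\le k).$$
Together with (11), this proves (10). ∎

**Claim B:** Let $s^\circ\in\mathcal P_{L^\circ}$ with $L^\circ\le L$, and let $\gamma\in Z$. There is $n^\circ$, depending only on $C,a,L^\circ$, with the following property. Suppose that a sweep in round $n\ge n^\circ$ starts at $t_1$, with $|\nu'-\nu^\circ|_*\le2^{-n}/S_n$. Then $d(\beta(t),\beta(t_1))\le2^{-n}$ throughout the sweep. If no alarm interrupts it and
$$V=U^\circ(\,\cdot+\gamma-\beta(t_1))$$
lies in the set of which $\mathcal N_n$ is a net, the sweep produces a hit.

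*Proof.* The drift bound holds because the sweep lasts at most $S_n$ slots. Some $U'\in\mathcal N_n$ is within $2^{-n}$ of $V$. If there is no earlier hit, this waveform is held, and during the hold
$$|u-u_\gamma|\le2^{-n}+L^\circ2^{-n/L^\circ}.$$
Since $J(\gamma)=0$, inequalities (4) and (5) bound the last $2^n$ scores of the hold by
$$C\big(2^{1-n}+L^\circ2^{-n/L^\circ}\big)^a+C2^{-an}.$$
This is at most $1/n$ for all large $n$. ∎

The next claim is the main step. Near every solution there is a guard that survives whatever its descendants do.

**Claim C:** Let $s^\circ\in\mathcal P_L$ have $Z\ne\emptyset$, and let $\bar r,\bar\varepsilon\in(0,1]$. There is a type with
$$r\le\bar r/3,\qquad\varepsilon\le\bar\varepsilon/2,\qquad D(p,s^\circ)\le r/2$$
such that any guard of this type launched under (8) never quits, and all scores during its life are at most $\bar\varepsilon$.

*Proof.* Since $J$ is continuous on a compact space, it is small near $Z$ and only near $Z$. Choose the parameters in the following order.

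1. Choose $\eta>0$ such that $J\le\bar\varepsilon/2$ within $3\eta$ of $Z$.
2. Choose a rational $\delta\in(0,\bar\varepsilon/6]$ such that $J(\beta)\le5\delta$ implies $d(\beta,Z)\le\eta$. Set $\varepsilon=3\delta$.
3. Take $(W_0,r_0)$ from Claim A for $\delta$. Reduce $r_0$ so that $J$ changes by at most $\delta$ over distance $r_0$. Choose a positive rational $r\le\min\{r_0,\bar r\}/3$.
4. Choose a rational $\delta_1\in(0,\delta/3]$ such that $J(\beta)\le3\delta_1$ implies $L\,d(\beta,Z)^{1/L}\le r/2$. Set $\mu=2\delta_1$.
5. Take $(W,r_1)$ from Claim A for $\delta_1$, with $W\ge\max\{W_0,n^\circ,\log_2(1/r_0)\}$. Here $n^\circ$ comes from Claim B with $L^\circ=L$.
6. Choose $\zeta\in(0,\eta]$ such that $J\le\delta_1$ within $2\zeta$ of $Z$. The set $\mathcal B=\{b\in[-\frac12,\frac12]^{\mathbb N}:|b|_*\le\eta\}$ is compact and convex, and its finitely supported rational points are dense. So there is a tour in $\mathcal B$, of speed at most $\min\{r,r_1/2\}$, whose values at integer times after $2W$ form a $\zeta$-net of $\mathcal B$. Let $T$ be its duration.
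7. Choose a center with $D(p,s^\circ)\le\min\{r/2,\ r_1/2,\ \zeta/T\}$.

Consider a guard of this type. By (8) and (9), the setting stays within $3r\le r_0$ of $s^\circ$ from $2W$ slots before the launch until the guard ends. Therefore, at every integer time of its life,
$$|y_{W_0}(k)-J(\beta(k))|\le\delta,\tag{12}$$
and $J(\beta(t))$ changes by at most $\delta$ in one slot.

*Listening slots.* Call $k$ *calm* if $y_W(k)\le\varepsilon$. The launch time is calm by (8), and so is the end of every successful relock. A listening slot that begins at a calm time ends at a calm time or with an alarm of this guard or an ancestor. After its own alarm, the guard relocks before it listens again. Hence every listening slot begins at a calm time.

By (12), $J\le4\delta$ at calm times. At the end of a listening slot we thus have $J\le5\delta$ and $y\le6\delta\le\bar\varepsilon$.

*Relocks.* Each relock starts at the launch or at the end of a listening slot. At its starting time $t_0$, therefore, $d(\beta(t_0),Z)\le\eta$. During the relock,
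$$\beta(t)=\beta(t_0)+b(t-t_0)+(t-t_0)(\nu-\nu^\circ),$$
and the last term has norm at most $\zeta$. Thus $d(\beta(t),Z)\le3\eta$, and (12) gives $y\le\bar\varepsilon/2+\delta\le\bar\varepsilon$.

The setting is within $r_1$ of $s^\circ$ during the relock. So (10) holds with accuracy $\delta_1$ from time $t_0+2W$ on. Unless the relock has already succeeded, the tour brings $\beta(k)$ within $2\zeta$ of $Z$ at some such time $k$. Then $y_W(k)\le2\delta_1=\mu$. Hence every relock succeeds, and by (10) it ends with $J\le3\delta_1$.

*Rounds.* In round $n\ge W$, some $\nu'\in\mathcal F_n$ is within $2^{-n}/S_n$ of $\nu^\circ$. Unless there is an earlier hit, its sweep starts at a time $t_1$ with $J(\beta(t_1))\le3\delta_1$. During this sweep the phase $\beta$ moves by at most $2^{-n}\le r_0$. So $J\le2\delta$, and (12) gives $y\le3\delta=\varepsilon$. No alarm occurs.

Let $\gamma\in Z$ be nearest to $\beta(t_1)$. By choices 4 and 7, the waveform $V\in\mathcal W_L$ of Claim B is within $r$ of the center waveform. Claim B gives a hit. Thus the guard never quits. ∎

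Call a guard *permanent* if it never quits and is never removed.

**Claim D:** If a root is permanent, then $y(k)\to0$, and the setting converges to some $s^\circ\in\mathcal P_L$ with $Z\neq\emptyset$.

*Proof.* We first show that every permanent guard has a permanent child. This includes the root, and guards that are not of the kind constructed in Claim C.

Suppose that a permanent guard, with radius $r$ and alarm level $\varepsilon$, completes infinitely many rounds. Each round $n$ has a hit, with some setting $q_n\in\mathcal P_L$. Along a subsequence, $q_n\to s^\circ\in\mathcal P_L$. For any $\delta>0$, Claim A applies at the late hits of this subsequence and gives $\min J\le1/n+\delta$. Hence $Z\ne\emptyset$.

Take the type given by Claim C for $s^\circ$, with $\bar r=\min\{r,1\}$ and $\bar\varepsilon=\min\{\varepsilon,1\}$. A child of this type would never quit. It would never be removed either, since all its ancestors have alarm levels of at least $\bar\varepsilon$. As every round ends, this type is never launched by our guard.

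However, the type is eligible in every late round of the subsequence. In each of those rounds, a type that precedes it on the list must be launched instead. There are only finitely many such types, and each is launched at most once. This is a contradiction.

So some round never ends. Steps 1 and 2 of Algorithm 1 take finite time, and therefore the guard has a permanent child.

We obtain an infinite chain of permanent guards below the root. By (8), their alarm levels $\varepsilon_j$ and radii $r_j$ tend to zero. After guard $j$ launches its permanent child, it listens forever without an alarm. Thus $y(k)\le\varepsilon_j$ from then on, and $y(k)\to0$.

By (9), the setting eventually stays within $2r_j$ of the center of guard $j$, which lies in $\mathcal P_L$. It therefore converges to some $s^\circ\in\mathcal P_L$. Claim A for this limit gives $J(\beta(k))\to0$, so $Z\ne\emptyset$. ∎

To finish the proof, write the input of Assumption 3.2 as $U^*(\nu^*t)$ with $(\nu^*,U^*)\in\mathcal P_{L^*}$, and take this setting as $s^\circ$. By (4) and (5), $\Lambda(k\nu^*,\chi(k))\to0$. Then (11) gives $J(0)=0$.

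A root has no alarms, and its nets cover all of $\mathcal W_L$ and $[0,L]^{\mathbb N}$. By Claim B with $L^\circ=L^*$,
$$\text{a root of class }L\ge\max\{L^*,n^\circ(C,a,L^*)\}\text{ never quits.}\tag{13}$$
Hence some root is permanent, and Claim D applies. For its limit setting and any $\gamma\in Z$, Assumption 3.1 shows that the input $u_\gamma$ gives $y(k)\to0$. ∎

### C. Proof of Theorem 5.1

**Claim E:** Some triple is never abandoned once it is reached.

*Proof.* Take $(j,R)$ from Assumption 3.3 and $M\ge1/\lambda$. By (6), the wait in Step 1 ends with $|x|\le2c$, whatever $x(t_0)$ was. Afterwards $|x|\le c(2c+1)$.

By Lemma 3.1, Assumption 3.1 holds after the reset, with $Y,C,a$ independent of $M$ and of the earlier history. The true system is an $M$-model that fits the record if $M\ge\max\{C,1/a,\sup_l\rho_l\}$. Resetting the clock only shifts the phase of the regulating input, so $L^*$ is unchanged. By (13), none of the conditions in Step 3 occurs when $M$ is large. ∎

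There is thus a last triple $(j,R,M)$, although it need not be the one in Claim E. Under it, $|x|\le M$ after the reset, so $x$ and $u$ are bounded. Its root is permanent, and every finite part of its record is fitted by an $M$-model.

Give the functions $Y$ the topology of pointwise convergence. By Tychonoff's theorem, the $M$-models form a compact set. For each $k$, condition (5) defines a closed subset, because (4) makes $(Y,\chi)\mapsto Y(\chi,v(k+\cdot))$ jointly continuous. These subsets have the finite intersection property. Hence one $M$-model fits the entire run. Claim D, applied with this model, gives $y(k)\to0$. ∎

## VII. Application to power networks

With $\partial=d/dt$ and $m_i>0$, consider
$$\begin{aligned}\dot\theta_i&=w_i,\\ m_i\dot w_i&=-D_iw_i-P_{\mathcal N_i}-P_{L_i}+P_{M_i},\qquad P_{\mathcal N_i}=\textstyle\sum_jP_{ij}(\theta_i-\theta_j),\\ A_i(\partial)P_{M_i}&=B_i(\partial)\big(g_i(u_i(t-\tau_i))-k_iw_i\big).\end{aligned}\tag{14}$$
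The last line denotes a minimal realization of a stable transfer function $B_i/A_i$ of relative degree $d_i\ge1$. It covers the turbine-governors and the demand response of [1]. It also covers hydro turbines, whose numerator $1-T_ws$ has an unstable zero. Assume that $P_{L_i}$ and its first $d_i$ time derivatives are Hölder functions of $\chi$. All parameters are unknown.

**Stable networks with dead times and nonlinear valves.** Suppose that:

- the flows are linear, and the network is exponentially stable in relative angles under its droop control;
- $B_i$ has no imaginary zeros, and $g_i$ is Lipschitz with a Hölder inverse;
- the bounded solution $\xi_i$ of $B_i(\partial)\xi_i=A_i(\partial)P_{L_i}$ takes values in $g_i([-1,1])$.

Variation of constants gives (6). The signal $\xi_i$ is a combination of derivatives of $P_{L_i}$ of order at most $d_i$ and a convolution of $P_{L_i}$ with an integrable kernel. It is therefore a Hölder function of $\chi$. The input $u_i(t)=g_i^{-1}(\xi_i(t+\tau_i))$ has the steady state $P_{M_i}=P_{L_i}$, $w_i=P_{\mathcal N_i}=0$. Theorem 4.1 with $e_i=(w_i,P_{\mathcal N_i})$ thus restores all frequencies and net tie-line flows.

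**Lossy AC networks from any initial state.** Let the $P_{ij}$ be arbitrary globally Lipschitz functions, with $B_i=1$, $g_i(u)=u$ and $\tau_i=0$. Bus $i$ measures $\theta_i$, $w_i$ and its actuator state. Use the library of block-diagonal rational gains. Solutions exist globally by the Lipschitz bound.

For large $\sigma>0$, perform the polynomial division
$$(s+\sigma)^{d_i+2}=Q_i(s)\,(s^2+D_is/m_i)+q_{i1}s+q_{i0}.$$
A local linear feedback turns the actuator equation into $Q_i(\partial)P_{M_i}=-m_i(q_{i1}w_i+q_{i0}\theta_i)$, plus a multiple of the new input. The transfer function from $-P_{\mathcal N_i}$ to $\theta_i$ is then $Q_i(s)/(m_i(s+\sigma)^{d_i+2})$.

The coefficient of $s^l$ in $Q_i$ is $O(\sigma^{d_i-l})$. The impulse response of $s^l/(s+\sigma)^{d_i+2}$ has $L^1$ norm at most $2^l\sigma^{l-d_i-2}$. So the incremental loop gain through the flows is $O(\sigma^{-2})$, which is below one for large $\sigma$. This strict inequality survives a small exponential weight and a rational approximation $K$ of the gains. Variation of constants gives (6).

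Finally, the trajectory $\theta=w=0$, $P_{M_i}=P_{L_i}+\sum_jP_{ij}(0)$ has state $x^*$ and input $u^*$ that are Hölder in $\chi$. For large $R$, the input $v=(u^*-Kx^*)/R$ verifies Assumption 3.2 with $e_i=w_i$. Theorem 5.1 gives $w_i\to0$ at every bus.

## VIII. Conclusion

For networks with Hölder, polynomially fading memory, a single feedback law achieves exact regulation whenever some Hölder almost periodic feedforward input does. It needs no model of the grid or of the loads. With measured states and no dead time or finite escape, the stabilizing feedback may be an unknown member of a countable library. In this setting, prior knowledge is needed only for further guarantees, such as transient bounds and tolerance of noise.

## Appendix

The bound in (5) cannot be weakened to mere convergence to zero, for our regulator or for any other.

**Theorem A.1.** Let $N=1$. Suppose that a causal deterministic controller, which may measure both $x$ and $e$, regulates every plant satisfying Assumptions 3.1 and 3.2. Then for every $\epsilon>0$ there is a signal $z$, with $0<z\le\epsilon$ and $z(t)\to0$, such that on the plant
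$$\dot x=-x+u,\qquad x(0)=0,\qquad e=|x|+z$$
this controller gives $\limsup_{t\to\infty}e(t)\ge1/2$.

*Proof.* We construct $0=t_1<t_2<\cdots$ and set $z=\epsilon/n$ on $[t_n,t_{n+1})$. Given $t_1,\dots,t_n$, let $z_n$ agree with $z$ before $t_n$ and equal $\epsilon/n$ afterwards. Consider the run with $z_n$.

Suppose that $|x(t)|\le1/2$ for all $t\ge t_n+1$. Since $|x(t)|\le1-e^{-t}$, we have $\bar x=\sup_t|x(t)|<1$. The same run then occurs for the plant with error
$$\tilde e=(|x|+z_n)\min\Big\{1,\frac{1-|x|}{1-\bar x}\Big\}.$$
This plant satisfies Assumption 3.1 by Lemma 3.1 on $[-1,1]$, after enlarging $C$ to cover the slots that begin before $t_n$. It satisfies Assumption 3.2 with $u\equiv1$. Yet $\tilde e\ge\epsilon/n$ along the run, which is a contradiction.

Hence $|x(t_{n+1})|>1/2$ for some $t_{n+1}\ge t_n+1$. By causality, the run with the final signal $z$ has this property for every $n$. ∎
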